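# On the Core of the Influence Graph

Claude

*Autonomous unpublished manuscript*

## Abstract

An example-based explanation shows the $k$ training points with the largest leave-one-out influence on a query. An attacker can submit these points as new queries, and so crawl through the training set. Shokri, Strobel, and Zick (2021) observed that the crawl tends to end in one component holding a small part of the data. We prove that this component exists, is unique, and has a size determined by the tail of the residuals. For $m$ training points with Gaussian features and fixed $k\ge4$, every crawl recovers $m^{1/2+o(1)}$ points under least squares with Gaussian noise. Under logistic regression with logit variance $\nu^2$, it recovers a fraction $\exp(-(1+o(1))(\log\log m)^2/(2\nu^2))$. The outliers are what stop the attack: if their influence is clipped at any fixed level, every crawl recovers at least $m/\mathrm{polylog}(m)$ points.

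## 1 Introduction

A model's decision can be explained by showing the training records that affected it most (Koh and Liang 2017). Each answer discloses $k$ records, and each disclosed record is a possible next query. Shokri, Strobel, and Zick (2021) turned this into a reconstruction attack, which we call the *crawl*. It needs no crafted inputs, influence values, or knowledge of the model.

The crawl explores the *influence graph*, in which every training point links to the points that explain it. Shokri et al. measured this graph for $k=5$ on three datasets of about 2,000 points. Most strongly connected components (SCCs) were singletons. Each graph had one larger component, of 50, 167 and 228 points respectively, and most crawls ended there. They gave no guarantee for the attack.

These numbers call for an explanation. If each point linked to five uniformly random points, the crawl would recover over 99% of the data (Grusho 1973). We therefore ask: **what stops the crawl, and how much of the training set does it recover first?**

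**Our Contributions.** We give a rule for the size of the crawl. Sort the absolute residuals as $w_1\ge\dots\ge w_m$. Up to lower-order factors, the number of recovered points is **the rank $j$ that maximizes $w_j\sqrt{\log j}$**. We also show that all crawls enter the same closed component, which we call the *core* (Section 3).

We then evaluate the rule for exact leave-one-out retraining (Section 4):

| Model | Size of the core and of every crawl |
|---|---|
| Least squares, Gaussian noise | $m^{1/2+o(1)}$ |
| Least squares, noise tail $e^{-t^b}$ | $m^{b/(b+2)+o(1)}$ |
| Logistic regression, logit variance $\nu^2$ | $m\exp\big(-(1+o(1))\frac{(\log\log m)^2}{2\nu^2}\big)$ |
| Any of these, with clipped influence | at least $m/(\log m)^{O(1)}$ |

At this precision, neither $k$ nor the dimension matters. Heavier tails make the core smaller, and **suppressing the outliers makes it much larger**.

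## 2 Background and Preliminaries

We write $L=\log m$ and $[t]=\{1,\dots,\lfloor t\rfloor\}$, and let $Z$ be a standard normal variable. The notation $\tilde O$ hides powers of $L$, and *whp* means with probability tending to 1 as $m\to\infty$. The integer $k\ge4$ is fixed.

### 2.1 The Influence Graph

Let $\ell_i(\theta)$ be the loss on training point $i$. Let $\hat\theta$ minimize the total loss, and let $\hat\theta_{-j}$ minimize it with point $j$ removed. The influence of $j$ on $i$ is
$$I_i(j)=\ell_i(\hat\theta_{-j})-\ell_i(\hat\theta).$$
The influence graph has an edge from $i$ to each of the $k$ indices with the largest $|I_i(j)|$. Loops are allowed, and ties are broken arbitrarily.

A crawl from a seed set $B$ recovers the set $\mathrm{Reach}(B)$ of vertices reachable from $B$. A *sink component* is an SCC that no edge leaves. Every crawl contains at least one. Two distinct vertices form an *adjacent pair* if an edge joins them in either direction.

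### 2.2 Weighted Top-$k$ Graphs

Influence will turn out to be approximately a residual times an inner product, so we first study graphs of that form.

Fix weights $w_1\ge\dots\ge w_m\ge0$. Let $z_1,\dots,z_m$ be independent $N(0,I_d)$ vectors, where $d\ge m^c$ for a constant $c>0$. Define
$$g_{ij}=\frac{\langle z_i,z_j\rangle}{\sqrt d},\qquad s_{ij}=w_j|g_{ij}|,\qquad f(j)=w_j\sqrt{2\log j},\qquad F=\max_j f(j)=f(J)>0.$$

In a *weighted top-$k$ graph* $G$, vertex $i$ points to the $k$ largest entries in row $i$ of an array $\hat s$ that whp satisfies
$$|\hat s_{ij}-s_{ij}|\le\eta F\quad\text{for all }i\ne j,\qquad \eta=m^{-c}.\tag{1}$$
The diagonal of $\hat s$ is unrestricted, and the errors may depend on the vectors in any way.

We say the weights *peak at* $\alpha\in(0,1]$ if two conditions hold:

- $w_1=O(F/\sqrt L)$.
- For every $\delta>0$ there is $\gamma>0$ such that, for large $m$, $f(j)\le(1-\gamma)F$ whenever $j\notin[m^{\alpha-\delta},m^{\alpha+\delta}]$.

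For a constant $K$, let $j_-$ and $j_+$ be the smallest and largest $j$ with
$$f(j)\ge\Big(1-\frac{K\log L}{L}\Big)F.\tag{2}$$
If the weights peak at $\alpha$, then $j_-$, $J$ and $j_+$ are all $m^{\alpha+o(1)}$.

## 3 Privacy Analysis of Weighted Top-$k$ Graphs

Almost all non-loop edges end at ranks between $j_-$ and $j_+$. An attacker holding fewer than $j_-$ points therefore keeps receiving new ones. Points of rank above $j_+$ appear too rarely to sustain further growth. The following theorem makes this precise.

**Theorem 3.1.** *Suppose the weights peak at $\alpha$. Let $K$ be sufficiently large in terms of $\alpha$ and the constant in $w_1=O(F/\sqrt L)$. Then whp:*

1. *$G$ has exactly one sink component.*
2. *Every nonempty set $B$ satisfies $j_-\le|\mathrm{Reach}(B)|\le2j_++|B|(L+1)$.*
3. *At most $j_++o(m)$ vertices have an incoming edge other than a loop.*

The crawl may make far more than $d$ queries, so its answers cannot be treated as independent. The proof instead counts sparse subgraphs, for which approximate independence does hold.

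### 3.1 General setup

Set
$$\kappa=\frac{6\log L}{\alpha L},\qquad \tau=(1-\kappa)F,\qquad p_j=\Pr[w_j|Z|>\tau].$$
Let $G^+$ be the graph of all pairs $(i,j)$ with $i\ne j$ and $s_{ij}>\tau$.

We use the bound $\Pr[w_j|Z|>t]\le e^{-t^2/(2w_j^2)}$. It gives $p_j\le j^{-(1-\kappa)^2}\le m^{2\kappa}/j$, and hence
$$\sum_jp_j\le\Delta:=2L^{1+12/\alpha}.$$

For $t\ge F/2$, the same bound is at most $m^{-2\beta}$ for a constant $\beta>0$, by the assumption on $w_1$. If also $t\ge(1+\lambda)f(j)$ with $\lambda\ge0$, it is at most $j^{-1-2\lambda}$. Splitting the sum at $j=m^\beta$ gives
$$\sum_{j:\ t\ge(1+\lambda)f(j)}\Pr[w_j|Z|>t]\le m^{-\beta}+2Lm^{-2\beta\lambda}.$$
Take $t=\tau$ and $\lambda=(K-6/\alpha)(\log L)/L$. For large enough $K$,
$$q:=\sum_{j\notin[j_-,j_+]}p_j\le\Delta^{-8}.\tag{3}$$
Taking $\lambda$ constant instead gives, for each fixed $\delta>0$,
$$\sum_{j>m^{\alpha+\delta}}p_j\le m^{-\Omega(1)},\qquad \sum_j\Pr[w_j|Z|>(1+\delta)F]\le m^{-\Omega(1)}.\tag{4}$$

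Call a collection of the vectors *regular* if all its members satisfy $\big|\|z_i\|^2/d-1\big|\le5\sqrt{L/d}$ and, for $i\ne j$, $|g_{ij}|\le5\sqrt L$. By Gaussian and chi-squared tail bounds, the event $E$ that the whole collection is regular holds whp. We write $\Pr_E[\,\cdot\,]=\Pr[\,\cdot\cap E]$.

**Lemma 3.2.** *Fix a regular collection of at most $2k$ vectors $z_v$. For an independent $z_j$, the density of $(g_{vj})_v$ is $1+o(1)$ times the standard normal density, uniformly on the cube $\max_v|g_{vj}|\le5\sqrt L$.*

*Consequently, if $H$ is a fixed digraph with out-degrees at most $k$ and no loops or 2-cycles, then*
$$\Pr_E[H\subseteq G^+]\le\prod_{(i,j)\in H}2p_j.\tag{5}$$

*Proof.* The vector $(g_{vj})_v$ is centered Gaussian with covariance $I+O(\sqrt{L/d})$. On the cube, the logarithm of the density ratio is $O(L^{3/2}/\sqrt d)=o(1)$.

Every subgraph of $H$ has average degree at most $2k$. We can therefore order its vertices so that each has at most $2k$ earlier neighbors. Reveal their vectors in this order, stopping if regularity fails, and apply the first claim at each step. ∎

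**Lemma 3.3.** *Whp every row of $s$ has at least $k$ off-diagonal entries above $\tau+2\eta F$. Hence, by (1), every non-loop edge of $G$ lies in $G^+$.*

*Proof.* Condition on a regular $z_i$. For $j\in[J]\setminus\{i\}$, the events $|g_{ij}|>(1-\kappa/2)\sqrt{2\log J}$ are independent. Each implies $s_{ij}>(1-\kappa/2)F>\tau+2\eta F$, and each has probability $\Omega(L^{-1/2}J^{-1+\kappa/2})$.

Since $J^{\kappa/2}=L^{3+o(1)}$, the expected number that occur exceeds $L^2$. A Chernoff bound and a union bound over $i$ finish the proof. ∎

### 3.2 Bounds on the number of recovered points

The lower bound rests on the fact that small sets have too few edges to be closed.

**Lemma 3.4.** *Whp the following holds for every set $U$ of size $t<j_-$ that is spanned by an out-tree of $G$. If $t\ge L$, or if the root is $\min U$, then $U$ contains fewer than $5t/4$ adjacent pairs.*

*Proof.* A counterexample has $t\ge2$. Besides the tree, it contains $u+1$ edges on further distinct pairs, where $u=\lceil t/4\rceil$. By Lemma 3.3, it suffices to sum (5) over all such configurations with out-degrees at most $k$.

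Fix the root $v$. Choosing the other vertices and their parents contributes at most
$$\frac{(2t\Delta)^{t-1}}{(t-1)!}\le(2e\Delta)^t.$$
The $p_j$ are nonincreasing, so $\sum_{j\in U}p_j\le p_1+\dots+p_t\le q$. Choosing $u$ of the extra edges thus contributes at most
$$\frac{(2tq)^u}{u!}\le(8eq)^{t/4}.$$
By (3), the product of these two bounds is at most $(C/\Delta)^t$ for an absolute constant $C$.

If $t\ge L$, we discard the last edge and sum over the $m$ roots. If $v=\min U$, the last edge contributes at most $2t^2p_v$, whose sum over $v$ is at most $2t^2\Delta$. The total is at most
$$m\sum_{t\ge L}(C/\Delta)^t+\sum_{t\ge2}2t^2\Delta(C/\Delta)^t=o(1).\qquad∎$$

For the upper bound, let $T$ be the set of vertices reachable from $[j_+]$ in $G^+$.

**Lemma 3.5.** *Whp $|T|\le2j_+$. For each fixed $\delta>0$, whp $|T\setminus[m^{\alpha+\delta}]|\le m^{\alpha-\Omega(1)}$.*

*Moreover, for every $\gamma>0$ there is $\gamma'\in(0,\gamma]$ with the following property. If a random set $Y$ satisfies $\Pr_E[i\in Y]\le m^{-\gamma}$ for all $i$, then whp $|Y\cap T|\le m^{\alpha-\gamma'}$.*

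*Proof.* Let $j>j_+$. On a shortest path from $[j_+]$ to $j$, every vertex after the first exceeds $j_+$. By (3) and (5),
$$\Pr_E[j\in T]\le j_+\sum_{l\ge0}(2q)^l\,2p_j\le4j_+p_j.$$
The first two claims follow from (3), (4) and Markov's inequality.

For the last claim, take $\delta=\gamma/2$. On $E$, the expected size of $Y\cap[m^{\alpha+\delta}]$ is at most $m^{\alpha-\gamma/2}$. The second claim bounds the rest of $Y\cap T$. ∎

*Proof of Theorem 3.1, parts 2 and 3.* Let $S$ be a sink component. Each of its vertices has at least three other out-neighbors in $S$, so $S$ contains at least $3|S|/2$ adjacent pairs. It is also spanned by an out-tree rooted at $\min S$. Lemma 3.4 gives $|S|\ge j_-$, which proves the lower bound.

Let $t=\lceil L\rceil$. By (5), the $\Pr_E$-probability that $G^+$ contains an out-tree with $t$ non-root vertices, all exceeding $j_+$, is at most
$$m\,\frac{(2(t+1)q)^t}{t!}\le m(4eq)^t=o(1).$$
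So each seed reaches at most $L+1$ vertices without entering $[j_+]$. Everything else it reaches lies in $T$. This proves the upper bound. It also shows that every sink component meets $[j_+]$, and hence **every sink component is contained in $T$**.

Finally, on $E$ the expected number of edges of $G^+$ ending above $j_+$ is at most $2mq=o(m)$. This proves part 3. ∎

### 3.3 Uniqueness of the core

We hold back the vectors of a small set $A$, grow two crawls without them, and show that both crawls reach a common point of $A$. The errors in (1) may depend on the vectors held back, so we use only edges that those errors cannot change.

*Proof of Theorem 3.1, part 1.* Let $\gamma=\min(c,\alpha)/2$, take $\gamma'$ from Lemma 3.5, and set $\delta=\gamma'/30$. Let $A$ consist of the last $\lceil m^{13\delta}\rceil$ indices of $[J]$. Every $a\in A$ has $w_a\ge w_J$ and $p_a\le m^{-\alpha+o(1)}$.

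For $i\notin A$, the *reduced row* of $i$ is $(s_{ij})_{j\notin A\cup\{i\}}$. Call $i$

- *tied* if two entries of its reduced row exceed $\tau$ and differ by at most $2\eta F$;
- *high* if an entry of its reduced row exceeds $(1+\delta)F$;
- *touched* if it has an edge of $G^+$ into $A$.

Let $G_0$ join each untied $i\notin A$ to the three largest entries of its reduced row. The graph $G_0$ and the set of high vertices depend only on the vectors outside $A$.

Call a vertex *dead* if it is tied, touched, or in $A$, and *live* otherwise. Obtain $G_1$ from $G_0$ by deleting the edges that leave dead vertices.

We have $G_1\subseteq G$ whp. Indeed, by Lemma 3.3, the four largest off-diagonal entries of a live row exceed $\tau$, so they lie in its reduced row. The third and fourth differ by more than $2\eta F$. By (1) and $k\ge4$, the top three are edges of $G$.

**Step 1: few vertices of $T$ are dead or high.** Consider a tie between $s_{ij}$ and $s_{ij'}$. On $E$ it requires $w_{j'}\ge\tau/(5\sqrt L)$. Given $z_i$ and $z_j$, it then confines $|g_{ij'}|$ to an interval of length $O(\eta\sqrt L)$ above $\tau/w_{j'}$. By the Mills ratio bound, the normal density there is $O(\sqrt L\,p_{j'})$. Lemma 3.2 gives
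$$\Pr_E[i\text{ is tied or touched}]\le O(\eta L\Delta^2)+2\sum_{a\in A}p_a\le m^{-\gamma}.$$
Also $|A|\le m^{\alpha-\gamma'}$. By Lemma 3.5, whp $T$ has at most $R:=2m^{\alpha-\gamma'}$ dead vertices.

Put $N=j_-/4$, so that $R=o(N)$. By (4) and Lemma 3.5, whp only $o(N)$ vertices of $T$ are high or exceed $m^{\alpha+\delta}$.

**Step 2: sink components contain many productive vertices.** Let $h=\lceil101R\rceil$. Call $i$ *productive* if it reaches at least $N/2$ non-high vertices within $h$ steps in $G_0$. We claim that every sink component $S$ has at least $N/200$ productive vertices in $[m^{\alpha+\delta}]$.

Let $Y$ be the set of vertices of $S$ that reach at least $N$ vertices in $G_1$. Suppose that $|Y|\le N/100$. Build a set $U\subseteq S$ as follows. Start with any vertex, and then repeatedly add the head of an edge of $G$ leaving $U$. Whenever the chosen vertex is not in $Y$, also add everything it reaches in $G_1$. Stop once $|U|\ge N$, which must happen because $S$ is strongly connected and $|S|\ge4N$.

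Now $|U|\le2N<j_-$, and an out-tree of $G$ spans $U$. Every live vertex of $U\setminus Y$ has three out-neighbors in $U$. So $U$ contains at least
$$\tfrac32\,(|U|-N/100-R)>\tfrac54|U|$$
adjacent pairs, contradicting Lemma 3.4. Hence $|Y|>N/100$.

Fix $i\in Y$, and let $U_l$ be the set it reaches within $l$ steps in $G_1$. While $|U_l|<N$, we have $|U_l|<|U_{l+1}|\le4|U_l|<j_-$. If in addition $|U_l|\ge100R$, then $U_{l+1}$ contains at least $\frac32\cdot0.99\,|U_l|$ adjacent pairs, and Lemma 3.4 forces $|U_{l+1}|\ge1.1|U_l|$.

Thus size $N$ is reached within $100R+O(L)\le h$ steps. Since $U_h\subseteq S\subseteq T$, only $o(N)$ of its vertices are high. So every vertex of $Y$ is productive. All but $o(N)$ of them lie in $[m^{\alpha+\delta}]$, which proves the claim.

**Step 3: most productive pairs reach a common vertex.** Condition on a regular collection of vectors outside $A$, and fix productive vertices $i$ and $i'$. Choose disjoint sets $V$ and $V'$, each of $t=\lceil m^{\alpha-\delta}\rceil$ non-high vertices, reached from $i$ and $i'$ respectively. Fix a path of length at most $h$ in $G_0$ to each of these vertices.

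Say that $a\in A$ *captures* $v$ if
$$(1+2\delta)\sqrt{2\log J}<|g_{va}|\le5\sqrt L.$$
In that case $s_{va}>(1+2\delta)F$. The variable $|Z|$ falls in this range with probability $\pi=m^{-\alpha(1+2\delta)^2+o(1)}$, so $m^{-6\delta}\le t\pi\le1$.

Let $X_a$ count the pairs in $V\times V'$ with both members captured by $a$. By Lemma 3.2,
$$\mathbb EX_a=(1+o(1))(t\pi)^2,\qquad \mathbb EX_a^2\le(1+o(1))\big(t\pi+(t\pi)^2\big)^2.$$
Cauchy–Schwarz gives $\Pr[X_a>0]\ge m^{-12\delta}/5$. The $X_a$ are conditionally independent, so they all vanish with probability at most $\exp(-m^\delta/5)$.

An *obstruction* is a pair of distinct edges $(v,a)$ and $(u,a')$ of $G^+$, where $a,a'\in A$, $v\in V\cup V'$, and $u$ lies on the fixed path to $v$. We allow $u=v$. By Lemma 3.2, the probability that $E$ holds and an obstruction exists is at most
$$2t(h+1)|A|^2m^{-2\alpha+o(1)}=m^{25\delta-\gamma'+o(1)}=m^{-5\delta+o(1)}.$$

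Say that $(i,i')$ *fails* if every $X_a$ vanishes or an obstruction exists. Suppose it does not fail, and let $a$ capture $v\in V$ and $v'\in V'$. No vertex before $v$ on its path is touched, so that path lies in $G_1\subseteq G$. The vertex $v$ is not high and has no other edge of $G^+$ into $A$. So $s_{va}$ exceeds every other off-diagonal entry of its row by more than $\delta F>2\eta F$, and $(v,a)$ is an edge of $G$. The same holds for $v'$. Hence both $i$ and $i'$ reach $a$.

On $E$, the expected number of failing productive pairs in $[m^{\alpha+\delta}]^2$ is at most $m^{2\alpha-3\delta+o(1)}=o(N^2)$. By Step 2, two distinct sink components would supply at least $(N/200)^2$ such pairs. Markov's inequality completes the proof. ∎

## 4 Privacy Analysis of Regression Models

We now return to exact retraining. The training points $(x_i,y_i)$ are independent, with $x_i=(1,\xi_i)$ and $\xi_i\sim N(0,I_n)$. Training is unregularized, so affine invariance extends the results to any nondegenerate Gaussian features. We assume
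$$m^\zeta\le n\le m^{2/3-\zeta}$$
for a fixed $\zeta>0$, and consider two models.

- **Least squares.** Here $y=\theta^*\cdot x+\varepsilon$, and the loss is $\frac12(y-\theta\cdot x)^2$. The noise is independent of $x$. It has a fixed continuous distribution with mean zero and $-\log\Pr[|\varepsilon|>t]\sim c_0t^b$, where $b,c_0>0$.
- **Logistic regression.** Here $y\sim\mathrm{Bernoulli}(\sigma(\theta^*\cdot x))$, where $\sigma$ is the sigmoid, and the loss is the negative log-likelihood. The logit $\theta^*\cdot x$ has a fixed mean and a fixed variance $\nu^2>0$.

Let $\mu$ be the identity in the first model and $\sigma$ in the second. The true and fitted residuals are $r_j=y_j-\mu(\theta^*\cdot x_j)$ and $\hat r_j=y_j-\mu(\hat\theta\cdot x_j)$.

An explainer may wish to limit the prominence of outliers. *Clipping at level $\rho$* ranks points by $|I_i(j)|\min(1,\rho/|\hat r_j|)$, where $\rho>0$ is fixed and $\Pr[|r_j|>\rho]>0$.

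**Theorem 4.1.** *In both models, whp the influence graph has exactly one sink component, and all but $o(m)$ points explain no other training point. The size of that component, and of the crawl from every starting point, is*
$$m^{\frac b{b+2}+o(1)}\quad\text{for least squares,}$$
$$m\exp\Big(-(1+o(1))\frac{(\log\log m)^2}{2\nu^2}\Big)\quad\text{for logistic regression.}$$
*With clipping, whp there is again exactly one sink component, and it has at least $m/(\log m)^{O(1)}$ points.*

### 4.1 From exact retraining to weighted graphs

Rotate the features so that $\theta^*\cdot x$ depends only on the constant and the first feature. Let $z_j$ consist of the other $d=n-1$ features. The $z_j$ are then independent of the true residuals.

The matrix $\Sigma=\mathbb E[\mu'(\theta^*\cdot x)xx^\top]$ is block diagonal. It has a fixed positive definite $2\times2$ block and a block $h_0I_d$, where $h_0>0$ is constant.

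**Lemma 4.2.** *Whp, uniformly over $i\ne j$, we have $\hat r_j=r_j+\tilde O(m^{-\zeta/2})$ and*
$$D_{ij}:=x_i\cdot(\hat\theta-\hat\theta_{-j})=\frac{\sqrt d}{mh_0}\,\hat r_j\big(g_{ij}+\tilde O(m^{-\zeta/2})\big).$$

*Proof.* Let $\Phi$ be the total loss and $\omega=\sqrt{n/m}$. For $|Q|\le2$, let $\Phi_Q$ omit the points in $Q$, and let $\hat\theta_Q$ be its minimizer. The following hold whp:

1. $\|x_j\|=O(\sqrt n)$, $|r_j|=\tilde O(1)$, and every first feature is $O(\sqrt L)$.
2. $\|\nabla\Phi(\theta^*)\|\le\sqrt{Lmn}$. The summands are independent and centered, so the squared norm has mean $O(mn)$.
3. $\|\nabla^2\Phi(\theta^*)/m-\Sigma\|=\tilde O(\omega)$. For $m\ge n$ independent copies of a vector with bounded sub-Gaussian norm, the empirical second-moment matrix has expected error $O(\sqrt{n/m})$ (Vershynin 2018, Section 4.7).
4. $\sup_{\|u\|=1}\sum_j|x_j\cdot u|^3=\tilde O(m)$. By Chevet's inequality, an $m\times n$ standard Gaussian matrix has expected $\ell_2\to\ell_3$ norm $O(\sqrt n+m^{1/3})$ (Vershynin 2018, Section 8.7).

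Since $|\mu''|\le1$, item 4 and Hölder's inequality show that every $\nabla^2\Phi_Q$ is $\tilde O(m)$-Lipschitz. Omitting $Q$ changes the Hessian by $O(n)$, and the gradient at $\theta^*$ by $\tilde O(\sqrt n)$. Hence
$$\nabla^2\Phi_Q=m\big(\Sigma+\tilde O(\omega)\big)$$
on the ball of radius $L\omega$ around $\theta^*$. By item 2 and convexity, every $\hat\theta_Q$ exists, is unique, and lies in this ball.

For $j\in Q$, the vector $x_j$ is independent of $\hat\theta_Q$. A Gaussian tail bound and a union bound give $x_j\cdot(\hat\theta_Q-\theta^*)=\tilde O(\omega)$. Therefore $\|\nabla\Phi(\hat\theta_Q)\|=\tilde O(\sqrt n)$, and strong convexity on the ball gives $\|\hat\theta-\hat\theta_Q\|=\tilde O(\sqrt n/m)$. In particular, $\hat r_j=r_j+\tilde O(\omega)$.

We have $\nabla\Phi_{\{j\}}(\hat\theta)=\hat r_jx_j$. It follows that
$$\hat\theta-\hat\theta_{-j}=\hat r_jM_j^{-1}x_j,$$
where $M_j$ averages $\nabla^2\Phi_{\{j\}}$ over the segment between the two minimizers.

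Let $M_{ij}=\nabla^2\Phi_{\{i,j\}}(\hat\theta_{\{i,j\}})$. Then $\|M_j-M_{ij}\|=\tilde O(n)$. The matrix $mM_{ij}^{-1}-\Sigma^{-1}$ has norm $\tilde O(\omega)$ and is independent of $x_i$ and $x_j$. Another Gaussian tail bound and union bound give
$$m\,x_i^\top M_j^{-1}x_j=x_i^\top\Sigma^{-1}x_j+\tilde O\big(n^2/m+\omega\sqrt n\big).$$
Finally, $x_i^\top\Sigma^{-1}x_j=\sqrt d\,g_{ij}/h_0+O(L)$. After division by $\sqrt d$, the total error is
$$\tilde O\big(n^{3/2}/m+\omega+n^{-1/2}\big)=\tilde O(m^{-\zeta/2}).\qquad∎$$

**Passing to the loss.** The lemma gives $D_{ij}=\tilde O(m^{-2/3})$. As a function of the logit, the logistic loss satisfies $|\ell''|\le|\ell'|$, so
$$I_i(j)=\hat r_iD_{ij}\big(1+O(|D_{ij}|)\big).$$
For least squares, $I_i(j)=D_{ij}(\hat r_i+D_{ij}/2)$. Call a least squares index $i$ *exceptional* if $|\hat r_i|<m^{-1/3}$.

After multiplication by a positive constant, every non-exceptional row has off-diagonal scores
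$$w_j|g_{ij}|+\tilde O(m^{-\zeta/2}),$$
where $w_j=|r_j|$, or $w_j=\min(|r_j|,\rho)$ under clipping. Whp $F\ge1$, so these rows satisfy (1) with $c=\zeta/3$. Since $|\sigma''|\le\sigma'$, this remains true if logistic influence is measured on the predicted probability, as in the appendix of Shokri et al.

**Exceptional indices.** Replacing each exceptional row by $(s_{ij})_j$ produces a weighted top-$k$ graph $G$. An exceptional $j$ has $w_j=\tilde O(m^{-\zeta/2})$. By Lemma 3.3, no non-loop edge of $G$ enters it.

No exceptional row of the true graph points to another exceptional index either. We have
$$|I_i(j)|\le|D_{ij}|\big(|\hat r_i|+|D_{ij}|/2\big),$$
with equality when $D_{ij}\hat r_i\ge0$. By a Chernoff bound, whp every row has $k$ off-diagonal indices $j'$ with $r_{j'}g_{ij'}\ge1$, and $k$ with $r_{j'}g_{ij'}\le-1$. For exceptional $j\ne i$, Lemma 4.2 gives $|D_{ij}|=\tilde O(m^{-1/3})|D_{ij'}|$. Clipping changes scores by a factor $\tilde O(1)$. So the $k$ indices of the matching sign all outrank $j$.

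The non-exceptional vertices therefore form a closed set on which the two graphs agree, and the graphs have the same sink components. A crawl from an exceptional point continues from at most $k$ non-exceptional seeds. Because the noise is continuous, there are only $o(m)$ exceptional points, and they contribute $o(m)$ edges.

It now suffices to condition on the residuals, sort the weights, and apply Theorem 3.1. It remains to check that the weights peak, and to locate $j_\pm$.

### 4.2 The influence of the residual tail

**Least squares.** For fixed $u>0$, the number of weights above $(uL/c_0)^{1/b}$ is binomial with mean $m^{1-u+o(1)}$. By concentration and monotonicity, whp
$$w_j=(L/c_0)^{1/b}\big((1-t)^{1/b}+o(1)\big),\qquad t=\frac{\log j}{L},$$
uniformly in $j$. After rescaling, $f$ therefore converges uniformly to $(1-t)^{1/b}\sqrt t$.

This function has its unique maximum at $t=b/(b+2)$. Also $w_1=O(L^{1/b})=O(F/\sqrt L)$. So the weights peak at $b/(b+2)$, and $j_\pm=m^{b/(b+2)+o(1)}$.

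**Logistic regression.** The margin $t_j=(2y_j-1)\,\theta^*\cdot x_j$ satisfies $1-|r_j|=\sigma(t_j)$. Its density is $\sigma(t)(\varphi(t)+\varphi(-t))$, where $\varphi$ is the density of the logit. Put $\Lambda=(\log L)^2/(2\nu^2)$. For fixed $u>0$,
$$\Pr\big[1-|r_j|\le L^{-u}\big]=e^{-(u^2+o(1))\Lambda}.$$
By binomial concentration, for fixed $\lambda>0$ the weight of rank $\lceil me^{-\lambda\Lambda}\rceil$ is whp $1-L^{-\sqrt\lambda+o(1)}$.

Write
$$\bar f(j)=\frac{f(j)}{\sqrt{2L}}=w_j\sqrt{1-\frac{\log(m/j)}{L}},$$
and fix $\delta\in(0,1)$. Taking $\lambda=1+\delta/2$ gives
$$\max_j\bar f(j)\ge1-\big(1+\tfrac\delta2+o(1)\big)\frac{\Lambda}{2L}.$$
Since $w_1\le1$, the weights peak at 1. On the other hand,
$$\bar f(j)\le\begin{cases}1-(1+\delta)\Lambda/(2L)&\text{if }j\le me^{-(1+\delta)\Lambda},\\[2pt]1-L^{-\sqrt{1-\delta}+o(1)}&\text{if }j\ge me^{-(1-\delta)\Lambda}.\end{cases}$$
As $\Lambda/\log L\to\infty$, no index in either range satisfies (2). Since $\delta$ was arbitrary, $j_\pm=me^{-(1+o(1))\Lambda}$.

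In both models $j_+=o(m)$, so part 3 of Theorem 3.1 shows that all but $o(m)$ points explain no other point.

### 4.3 The influence of clipping

With clipping, all weights are at most $\rho$. Whp at least $c_1m$ of them equal $\rho$, for a constant $c_1>0$. Thus
$$f(j)\le\rho\sqrt{2\log j},\qquad F\ge\rho\sqrt{2\log(c_1m)},$$
and the weights peak at 1. Condition (2) gives
$$\log j_-\ge\Big(1-\frac{2K\log L}{L}\Big)\log(c_1m),$$
so $j_-\ge c_1m/L^{2K}$. This completes the proof of Theorem 4.1. ∎

## 5 Broader Impact

A crawl that stalls early may seem to show that an explanation service leaks little. In our models it stalls because poorly fitted records occupy nearly all the available answers. The other records escape the crawl at their expense. This bears on the concern of Shokri et al. that outliers and minorities are disproportionately exposed.

Spreading explanations more evenly has its own cost. Under Gaussian least squares, clipping at three standard deviations rescales about 0.3% of the records. Asymptotically, it raises the number recovered from $m^{1/2+o(1)}$ to $m^{1-o(1)}$. An audit of the original ranking therefore says little about the clipped one.

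Our upper bounds apply only to the crawl. They are not privacy guarantees against an attacker who chooses other queries.

## 6 Related Work and Conclusions

The influence graph, the crawl, and the empirical picture of a single core are due to Shokri, Strobel, and Zick (2021). Their reconstruction theorem concerns a different attack, which uses influence values and crafted queries to recover up to about $n$ points. Oksuz, Halimi, and Ayday (2026) survey later attacks on explanations. We know of no earlier theorem on the size or uniqueness of the core.

Barshan, Brunet, and Dziugaite (2020) found empirically that high-loss points dominate influence-based explanations, and that normalizing influence displays many more distinct points. Liu et al. (2020) documented a similar bias toward large norms in inner-product graphs. Our clipping result is close in spirit to the privacy onion effect of Carlini et al. (2022), in which removing vulnerable outliers exposes other records to membership inference. Recent theory describes the sizes of individual influences (Tong et al. 2026) and their limiting distribution (Cui 2026), whereas our question concerns the graph they form.

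Uniform random $k$-out graphs have a unique closed component of linear size (Grusho 1973; Cai and Devroye 2017). Cao and Olvera-Cravioto (2020) study giant components in inhomogeneous digraphs. Here the component is sublinear, and the edges depend on one another through shared feature vectors. Our use of sparse subgraph counts and of held-back randomness follows standard random graph practice (Janson, Łuczak, and Ruciński 2000). Lemma 4.2 uses the familiar leave-one-out decoupling method (see El Karoui 2018).

We have shown that the residual profile determines how far the crawl goes. Our results do not cover $k\le3$, non-Gaussian features, or $n\ge m^{2/3}$. They also leave open the lower-order factors, including the dependence on $k$. Those factors would be needed for numerical predictions on datasets of a few thousand points.
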